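\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\plog}{(\log N)^{O(1)}}

\title{Subgraph Sampling Is Nearly Space-Optimal for Finding a Small Planted
Bicluster in One Pass over a Dense Random Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An $\ell\times s$ bicluster of density $p$ is planted in a random $m\times n$
bipartite graph of density $q$, where $0<q<p\le1$ are constants. The left
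vertices are streamed with their neighborhoods in random order. A simple way to
find the bicluster is to store a subgraph with $\tilde O(mn/(\ell s))$ entries
and search it offline. We prove that no one-pass algorithm improves on this
space bound by a polynomial factor, even for detection, provided that
$\ell^2s/m$, $s^2/n$ and $\ell s/n$ are polynomially small.

For planted $s\times s$ bicliques in $n\times n$ graphs, this shows that the
one-pass space complexity is $n^{2\pm o(1)}/s^2$ from logarithmic $s$ up to
$s=n^{1/3-\varepsilon}$. The previous lower bound was
$\tilde\Omega(n^2/s^4)$. Up to $s=n^{1/2-\varepsilon}$ we prove the lower bound
$n^{2-o(1)}/s^3$, so the exponent of the space complexity jumps at the planted
clique threshold $\sqrt n$. We also obtain a nearly tight one-pass bound for
approximating the maximum balanced biclique under vertex arrivals, for factors
up to $n^{1/3-\varepsilon}$. The proof shows that a small-space algorithm is
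sensitive only to the terms of the likelihood ratio that involve a constant
number of left vertices.
\end{abstract}

\section{Introduction}

Clusters in bipartite data are often tiny compared with the data set: a small
group of customers shares a few products, or a small group of documents shares
a few words. Such data often arrives one left vertex at a time. We ask how much
of it has to be remembered in order to find a cluster.

Neumann and Miettinen~\cite{NM} answered this question for weak noise. In their
model, a left vertex is adjacent to each vertex of its right cluster with
probability $p$, and to every other right vertex with probability $q$. They
recover $k$ well-separated right clusters of size at most $s$ in one pass with
$O(ks)$ words, assuming that $q=O(ps/n)$, where $n$ is the number of right
vertices. At this noise level, two vertices of a cluster can be recognized by
comparing their neighborhoods. As they point out, Hamming distances stop being
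informative for larger $q$, while static algorithms tolerate much more
noise~\cite{Neu}.

The same paper describes a generic baseline: store a sampled subgraph and run a
static algorithm on it. This baseline makes sense at every noise level, but it
is expensive. To meet a cluster with $\ell$ of the $m$ left vertices and $s$ of
the $n$ right vertices, the sample needs about $m/\ell$ rows and $n/s$ columns
of the biadjacency matrix. It also looks wasteful, since it ignores most of the
stream. An algorithm could instead test many small samples one after another,
keep the promising parts, and collect weak evidence over time. Known lower
bounds leave room for this. For $m=n$ and $\ell=s$, Garg, Hastings, Pabbaraju
and Sharan~\cite{GHPS} prove that $\tilde\Omega(n^2/s^4)$ bits are necessary,
and they leave open the gap to the $\tilde O(n^2/s^2)$ bits used by sampling.

\subsection*{Our Contributions}

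We show that for constant noise and a small cluster, sampling is nearly
optimal among one-pass algorithms. Let $N=\max\{m,n\}$, and suppose that
$\ell^2s/m$, $s^2/n$ and $\ell s/n$ are at most $N^{-\varepsilon}$. Then
detecting a planted $\ell\times s$ cluster requires
\[
  N^{-o(1)}\cdot\frac{mn}{\ell s}
\]
bits, and so does recovering it when $s$ exceeds a constant
(Theorem~\ref{thm:main}). The bound holds for a random arrival order and
unlimited computation time. If the first assumption is relaxed to
$\ell^2/m\le N^{-\varepsilon}$, we obtain the lower bound
$N^{-o(1)}mn/(\ell^2s)$.

Table~\ref{tab:square} shows the consequences for the planted biclique problem.
For one pass, we close the gap from~\cite{GHPS} up to a factor $n^{o(1)}$ when
$s\le n^{1/3-\varepsilon}$, and we narrow it for all
$s\le n^{1/2-\varepsilon}$. The exponent in the earlier lower bound tends to
zero as $s$ approaches $\sqrt n$. We show that the true exponent is at least
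$1/2$ everywhere below this threshold, while it is zero above it.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Biclique size & Lower bound of~\cite{GHPS} & Our lower bound & Upper bound\\
\midrule
$C\log n\le s\le n^{1/3-\varepsilon}$ & $\tilde\Omega(n^2/s^4)$ &
  $n^{2-o(1)}/s^2$ & $\tilde O(n^2/s^2)$\\
$n^{1/3-\varepsilon}<s\le n^{1/2-\varepsilon}$ & $\tilde\Omega(n^2/s^4)$ &
  $n^{2-o(1)}/s^3$ & $\tilde O(n^2/s^2)$\\
$s\ge C\sqrt{n\log n}$ & & & $O(\log n)$\\
\bottomrule
\end{tabular}
\caption{Bits needed to detect a planted $s\times s$ biclique in a random
$n\times n$ graph of density $1/2$ in one pass. Here $C$ is a large constant.
The last line is achieved by counting edges. The bound of~\cite{GHPS} also
extends to several passes; ours is proved for one pass.}
\label{tab:square}
\end{table}

The result also has a worst-case consequence. For
$\kappa\le n^{1/3-\varepsilon}$, a one-pass $\kappa$-approximation of the
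maximum balanced biclique under vertex arrivals needs $n^{2-o(1)}/\kappa^2$
bits (Corollary~\ref{cor:worst}). This nearly matches sampling and improves the
one-pass case of the bound $\tilde\Omega(n^2/\kappa^3)$ from~\cite{GHPS}.

The proof has to use that the algorithm forgets. An algorithm with slightly too
little space can hold many different cluster vertices during the stream, and
its sequence of states can reveal the cluster. We therefore do not add up the
information that it gains over time. Instead, we expand the likelihood ratio
over sets of left vertices and cut each term at its $a$-th vertex, for a large
constant $a$. The terms with fewer than $a$ vertices are too weak to help any
algorithm. All other terms act through the memory state at the time of the cut.
Our main technical result, Lemma~\ref{lem:key}, shows that a small state has
negligible correlation with them.

\medskip\noindent\textbf{Outline of the Paper.}
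Section~\ref{sec:prelim} contains the model, the formal results and two moment
inequalities. Section~\ref{sec:algo} analyzes the sampling algorithm, and
Section~\ref{sec:theory} proves the lower bounds. Earlier work is reviewed in
Section~\ref{sec:related}, and open questions are listed in
Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Biclustering in Dense Random Graphs}

We identify a bipartite graph with its biadjacency matrix
$X\in\{0,1\}^{m\times n}$, so left vertices are rows and right vertices are
columns. Fix constants $0<q<p\le1$. Under the \emph{null distribution} $P_0$,
the entries of $X$ are independent and equal $1$ with probability $q$. Under
the \emph{planted distribution} $P_1$, we first pick independent uniformly
random sets $U_1\subseteq[m]$ and $V_1\subseteq[n]$ of sizes $\ell\ge1$ and
$s\ge1$. The entries are then independent, with
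\[
  \Prob(X_{ij}=1)=
  \begin{cases}
    p,&\text{if } i\in U_1\text{ and } j\in V_1,\\
    q,&\text{otherwise.}
  \end{cases}
\]
Throughout, we write
\[
  N=\max\{m,n\},\qquad \alpha=\ell/m,\qquad \beta=s/n.
\]
Logarithms are natural unless a base is given.

A \emph{one-pass algorithm with space $M$} reads the rows in order and is in
one of at most $2^M$ states after each row. The new state may be any function
of the old state, the current row and its index. The output is a function of
the last state. All these functions may depend on the parameters and on a
random string that is not charged to the space.

\begin{theorem}\label{thm:main}
Fix $0<q<p\le1$ and $\varepsilon,\delta>0$. There are constants $K_1,K_2$ such
that the following holds for all large $N$. Suppose that
\begin{equation}\label{eq:regime}
  \ell^2\le mN^{-\varepsilon},\qquad s^2\le nN^{-\varepsilon},\qquad
  \ell s\le nN^{-\varepsilon},
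\end{equation}
and set
\[
  M^*=
  \begin{cases}
    mn/(\ell s),&\text{if }\ell^2s\le mN^{-\varepsilon},\\
    mn/(\ell^2s),&\text{otherwise.}
  \end{cases}
\]
Then every one-pass algorithm with space at most $N^{-\delta}M^*$ has the
following properties.
\begin{enumerate}
\item Its acceptance probabilities under $P_0$ and $P_1$ differ by at most
$K_1\ell s/\sqrt{mn}\le K_1N^{-\varepsilon}$.
\item If it outputs a set $\tilde V$ of at most $s$ columns, then under $P_1$
we have $|\tilde V\cap V_1|<K_2$ with probability at least $1-1/N$.
\end{enumerate}
\end{theorem}

In the first case of the theorem, sampling matches $M^*$ up to logarithmic
factors. This upper bound is standard (see~\cite{BLSVY,GHPS}), and we include
it for completeness.

\begin{proposition}\label{prop:upper}
Fix $0<q<p\le1$. There is a constant $K_3$ such that if
$\ell,s\ge K_3\log N$, then a one-pass algorithm with space
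$O(mn\log^2N/(\ell s))$ distinguishes $P_0$ from $P_1$ with error probability
$O(1/N)$. With $O(n\log N)$ further bits, it outputs $V_1$ with probability
$1-O(1/N)$ under $P_1$.
\end{proposition}

The further bits are of lower order when $\ell s\le m$, which holds in the first
case of the theorem.

To illustrate the bounds, consider the tiny right clusters that
motivate~\cite{NM}. Let $s=N^{o(1)}$, $m\le n^2$ and $\ell,s\ge K_3\log N$. For
every $\ell\le\sqrt m\,N^{-\varepsilon}$, recovering $V_1$ takes
$N^{\pm o(1)}mn/\ell$ bits, although the answer has only $N^{o(1)}$ bits. Once
$\ell$ exceeds a large multiple of $\sqrt{m\log N}$, the column sums reveal
$V_1$ and $O(n\log N)$ bits suffice. The space complexity thus falls by a
factor of nearly $\sqrt m$ around $\ell=\sqrt m$.

\emph{Remark.} The distribution $P_1$ is an instance of the model of~\cite{NM}
in which the rows outside $U_1$ form a second left cluster with an empty right
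cluster. An algorithm can generate additional rows and columns itself. Hence
the lower bound persists if we add further left clusters, or add columns that
belong to all right clusters. We do rely on the large background cluster. We
make no claim about instances in which all left clusters have the same size.

Finally, a \emph{$\kappa$-approximation of the maximum balanced biclique} is a
number in $[w/\kappa,w]$, where $w$ is the largest side length of a square
all-ones submatrix of $X$.

\begin{corollary}\label{cor:worst}
Fix $\varepsilon,\delta>0$. Let $n$ be large and
$1\le\kappa\le n^{1/3-\varepsilon}$. A one-pass algorithm that computes a
$\kappa$-approximation of the maximum balanced biclique of every $n\times n$
matrix with probability $2/3$ needs space at least $n^{2-\delta}/\kappa^2$.
\end{corollary}

\subsection{Moment Inequalities}

Vectors and tensors below have entries in a finite-dimensional Euclidean space,
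and $|\cdot|$ is the Euclidean norm of all entries together. For a random
vector $g$, let $\|g\|_\nu=(\E|g|^\nu)^{1/\nu}$. Markov's inequality gives
\begin{equation}\label{eq:markov}
  \Prob(|g|>e\|g\|_\nu)\le e^{-\nu}.
\end{equation}
We use the following known martingale inequality~\cite{Pin,RX}: if $\nu\ge2$ and
the random vectors $g,g'$ satisfy $\E[g'\mid g]=0$, then
\begin{equation}\label{eq:smooth}
  \|g+g'\|_\nu^2\le\|g\|_\nu^2+(\nu-1)\|g'\|_\nu^2.
\end{equation}

A \emph{noise vector} is a random vector whose real entries are independent,
have mean zero, and are at most $1/q$ in absolute value. We identify a tensor
with the multilinear map that it defines.

\begin{lemma}\label{lem:chaos}
Let $Q$ be a tensor of order $d$, let $y^1,\dots,y^d$ be independent noise
vectors, and let $\nu\ge2$. Then
$\|Q(y^1,\dots,y^d)\|_\nu\le(\sqrt\nu/q)^d\,|Q|$.
\end{lemma}
\begin{proof}
Write $Q(y^1,\dots,y^d)=\sum_jy^d_j\,Q_j(y^1,\dots,y^{d-1})$. Adding the terms
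one at a time and using~\eqref{eq:smooth} bounds its squared $\nu$-norm by
$\nu q^{-2}\sum_j\|Q_j(y^1,\dots,y^{d-1})\|_\nu^2$. Now use induction on $d$.
\end{proof}

The next lemma bounds sums of such forms over tuples of rows.

\begin{lemma}\label{lem:sums}
For $r=1,\dots,k$, let $\Omega_r$ be a set of size at most $m$ and let
$d_r\in\{0,1,2\}$. For each $r$ and $i\in\Omega_r$, let $\zeta_{r,i}$ be a list
of $d_r$ noise vectors, all of these vectors being independent. For each
$\bi\in\prod_r\Omega_r$, let $Q_\bi$ be a tensor of order $\sum_rd_r$ with
$|Q_\bi|\le1$. Then for $\nu\ge\max\{2,\log m\}$,
\[
  \Big\|\sum_\bi Q_\bi(\zeta_{1,i_1},\dots,\zeta_{k,i_k})\Big\|_\nu
  \le C^k\prod_{r:d_r=0}|\Omega_r|\prod_{r:d_r=1}\sqrt{\nu|\Omega_r|}
  \prod_{r:d_r=2}(m+\nu),
\]
where $C$ depends only on $q$.
\end{lemma}
\begin{proof}
We use induction on $k$; the case $k=0$ is trivial. Write the sum as
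$\sum_{i\in\Omega_k}Q'_i(\zeta_{k,i})$, where the random tensor $Q'_i$ is
obtained by summing over the first $k-1$ indices. The induction hypothesis
bounds $\|Q'_i\|_\nu$, with the last $d_k$ modes regarded as part of the
Euclidean space of values. Put $B=\max_i|Q'_i|$. Then
$\|B\|_\nu\le m^{1/\nu}\max_i\|Q'_i\|_\nu\le e\max_i\|Q'_i\|_\nu$.

Now condition on the tensors $Q'_i$. If $d_k=0$, the sum has norm at most
$|\Omega_k|B$. If $d_k=1$, Lemma~\ref{lem:chaos} for the concatenated noise
vector bounds its $\nu$-norm by $\sqrt{\nu|\Omega_k|}\,B/q$. If $d_k=2$ and
$B>0$, the variables $\xi_i=|Q'_i(\zeta_{k,i})|/B$ are independent, and
Lemma~\ref{lem:chaos} gives $\|\xi_i\|_t\le2t/q^2$ for all integers $t\ge1$. So
$\E e^{\xi_i/C'}\le2$ for $C'=4e/q^2$. It follows that
$\Prob(\sum_i\xi_i>C'(m+x))\le e^{-x}$ for $x\ge0$, and hence
$\|\sum_i\xi_i\|_\nu=O(m+\nu)$. In each case, removing the conditioning
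completes the induction.
\end{proof}

\section{One Pass: Recover the Right Cluster by Sampling}\label{sec:algo}

Let $\eta=p-q$ and $t=\lceil100\eta^{-2}\log N\rceil$. Choose $K_3$ so that
$\ell,s\ge16t$. The algorithm for Proposition~\ref{prop:upper} has three steps.
\begin{enumerate}
\item Store the first $\lceil4tm/\ell\rceil$ rows, restricted to the first
$\lceil4tn/s\rceil$ columns.
\item Search the stored matrix for a $t\times t$ submatrix of density at least
$q+\eta/2$. If there is none, report $P_0$. Otherwise report $P_1$, and let $B$
be the column set of such a submatrix.
\item Select each later row whose density on $B$ is at least $q+\eta/8$, and
maintain the column sums of the selected rows. Output the columns whose density
in these rows is at least $q+\eta/2$.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
All statements below hold with probability $1-O(1/N)$. Given the planted sets,
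if any, every $t\times t$ submatrix has density within $\eta/4$ of its
expectation. Indeed, Hoeffding's inequality bounds the failure probability by
$2N^{2t}e^{-\eta^2t^2/8}$. So Step~2 is correct under $P_0$.

Under $P_1$, Chernoff bounds for sampling without replacement show that the
stored matrix contains $t$ rows of $U_1$ and $t$ columns of $V_1$, and that at
least $t$ rows of $U_1$ arrive later. Hence Step~2 finds a submatrix. Its
expected density is at least $q+\eta/4$, so $|B\cap V_1|\ge t/4$. The later rows
are independent of $B$ given the planted sets. By Hoeffding's inequality and a
union bound, Step~3 selects exactly the later rows of $U_1$. In the same way,
thresholding the column sums of these rows gives exactly $V_1$.

Steps~1 and~2 use $O(t^2mn/(\ell s))$ bits, and Step~3 uses $O(n\log N)$ bits.
\end{proof}

\emph{Running Time.} The search in Step~2 takes time $N^{O(\log N)}$. The
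proposition is a statement about space only.

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Proof of Theorem~\ref{thm:main}}

We start with three simplifications. First, we may assume $p=1$. Indeed,
keeping each edge independently with probability $p$ turns the model with
parameters $(1,q/p)$ into the model with parameters $(p,q)$, and this can be
done row by row. Second, by averaging over the random string, we may assume
that the algorithm is deterministic. Third, we may assume
$\delta\le\varepsilon$. We set
\begin{gather*}
  M=N^{-\delta}M^*,\qquad\gamma=\delta/8,\qquad
  D=N^{-3\gamma}/\beta,\qquad R=N^{4\gamma}\beta M,\\
  \Lambda=R+\beta m+\sqrt{\beta m\min\{M,n\}}.
\end{gather*}
From~\eqref{eq:regime} we get
\begin{equation}\label{eq:params}
  \beta\le n\beta^2\le N^{-\varepsilon},\qquad
  M\ge1/\beta\ge D\ge N^{\varepsilon/2},\qquad \Lambda\ge\sqrt m.
\end{equation}
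Moreover, $\alpha R\le N^{4\gamma-\delta}$ and
$\alpha\beta m=\ell s/n\le N^{-\varepsilon}$. In the first case of the theorem
we have $\alpha^2\beta mn=\ell^2s/m\le N^{-\varepsilon}$, and in the second we
have $\alpha^2\beta mM=N^{-\delta}$. So in both cases
\begin{equation}\label{eq:small}
  \alpha\Lambda\le3N^{-\delta/2}.
\end{equation}

From now on, $X$ has distribution $P_0$, and $\E_0$ denotes expectation over
$X$. Implicit constants depend only on quantities declared to be constant. An
event holds \emph{with overwhelming probability} (w.o.p.) if it fails with
probability $e^{-\Omega(\log^2N)}$. This notion is preserved by union bounds
over $N^{O(1)}$ events.

Let $y_{ij}=X_{ij}/q-1$. These variables are independent, have mean zero and are
bounded by $1/q$. For $S\subseteq[n]$, define
\[
  L_i(S)=\prod_{j\in S}(1+y_{ij}),\qquad h_i(S)=L_i(S)-1.
\]
Then $L_i(S)$ is the likelihood ratio of row $i$ when the row is planted with
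right cluster $S$. For $A\subseteq[m]$, write $L_A=\prod_{i\in A}L_i$ and
$h_A=\prod_{i\in A}h_i$, and put
\[
  Y^A_j=\prod_{i\in A}(1+y_{ij})-1.
\]

For $W\subseteq[n]$, let $\mu_{W,\theta}$ be the distribution of a random subset
of $W$ that contains each element independently with probability $\theta$. This
family of distributions is closed under reweighting by planted rows:
\begin{equation}\label{eq:tilt}
  L_A(S)\,\mu_{W,\theta}(S)=\omega_A\,\mu_{W',\theta'}(S),\qquad
  \omega_A=\prod_{j\in W}(1+\theta Y_j^A).
\end{equation}
Here $W'$ is the set of columns of $W$ in which all rows of $A$ have a one, and
$\theta'=\theta q^{-|A|}/(1-\theta+\theta q^{-|A|})\le\theta q^{-|A|}$. The
identity is checked one column at a time.

The following lemma is the core of the proof. We will apply it with one test
function $T$ for each memory state.

\begin{lemma}\label{lem:key}
Fix an integer $a\ge0$ and a constant $c\ge1$. Let $W\subseteq[n]$ and
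$0<\theta\le c\beta$, let $I_1,\dots,I_a\subseteq[m]$ be disjoint, and let $\cT$
be a family of at most $2^M$ functions $2^W\to[-1,1]$. For $F\subseteq[m]$, put
\[
  Z_T(F)=\E_{S\sim\mu_{W,\theta}}
  \Big[T(S)\prod_{r=1}^a\ \sum_{i\in I_r\setminus F}h_i(S)\Big].
\]
Then w.o.p., $|Z_T(F)|\le\plog\Lambda^a$ for all $T\in\cT$ and all $F$ with
$|F|\le cR$.
\end{lemma}

We prove the lemma in Section~\ref{sec:key}. The sets $F$ are needed only for
the induction in that proof. We first turn the lemma into a bound in
expectation. Let $\mu=\mu_{[n],\beta}$ and
$e_{a,t}(S)=\sum_{A\subseteq[t],\,|A|=a}h_A(S)$.

\begin{lemma}\label{lem:expect}
Fix $a\ge1$. For every $t\le m$ and every family $\cT$ of at most $2^M$ functions
$2^{[n]}\to[-1,1]$,
\[
  \E_0\max_{T\in\cT}\big|\E_{S\sim\mu}[T(S)\,e_{a,t}(S)]\big|\le\plog\Lambda^a.
\]
\end{lemma}
\begin{proof}
Put each element of $[t]$ into one of the sets $I_1,\dots,I_a$, independently
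and uniformly. A set of size $a$ meets all of them with probability $a!/a^a$.
So $e_{a,t}$ equals $a^a/a!$ times the average of $\prod_r\sum_{i\in I_r}h_i$,
and it suffices to bound $\E_0\max_T|Z_T(\emptyset)|$ for a fixed partition.

Lemma~\ref{lem:key} gives the bound outside an event of probability
$e^{-\Omega(\log^2N)}$. To handle that event, note that
$|h_A|\le\sum_{A'\subseteq A}L_{A'}$. By~\eqref{eq:tilt}, the maximum is
therefore always at most a sum of $(2m)^a$ or fewer terms $\omega_{A'}$ with
$|A'|\le a$. Each of them satisfies $\E_0\omega_{A'}^2=(1+O(\beta^2))^n=O(1)$.
By Cauchy--Schwarz, the exceptional event contributes $o(1)$.
\end{proof}

Next, we show that only sets of constantly many rows influence the algorithm.
Let $v_t$ be the state after row $t$. For a fixed set $A$ of $k$ rows, let
$\pi_k=\Prob(A\subseteq U_1)$, and note that $\pi_k\le\alpha^k$.

\begin{lemma}\label{lem:cut}
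Let $a=\lceil10/\delta\rceil$. For every function $f$ with values in $[0,1]$,
\[
  \Big|\E_{P_1}f(v_m,V_1)-\sum_{A\subseteq[m],\,|A|<a}
  \pi_{|A|}\,\E_{V_1}\E_0\big[h_A(V_1)f(v_m,V_1)\big]\Big|\le N^{-2}.
\]
\end{lemma}
\begin{proof}
We have $\E_{P_1}f=\E_{U_1,V_1}\E_0[L_{U_1}(V_1)f]$. Expand
$L_{U_1}=\sum_{A\subseteq U_1}h_A$, and group the sets of size at least $a$ by
their $a$ smallest elements. This gives
\[
  L_{U_1}=\sum_{A\subseteq U_1,\,|A|<a}h_A
  +\sum_{A\subseteq U_1,\,|A|=a}h_A\prod_{i\in U_1,\ i>\max A}L_i.
\]
The first sum produces the sum in the lemma. If $\ell<a$, the second sum is
empty, so assume $\ell\ge a$.

Consider a set $A$ of size $a$ with $\max A=t$. Given $A\subseteq U_1$, the
distribution of $U_1\setminus[t]$ depends on $t$ but not otherwise on $A$. Let
$G_t(v,S)\in[0,1]$ be the expected value of $f(v_m,S)$ in the following
experiment. The algorithm starts in state $v$ after row $t$. A set of later rows
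is drawn from the distribution just described and is planted with right cluster
$S$, and the other later rows are null rows. The first $t$ rows affect $v_m$
only through $v_t$. Hence the second sum contributes exactly
\begin{equation}\label{eq:remainder}
  \pi_a\sum_{t=a}^m\E_0\E_{V_1}
  \Big[\big(e_{a,t}(V_1)-e_{a,t-1}(V_1)\big)\,G_t(v_t,V_1)\Big].
\end{equation}

The distribution of $V_1$ is $\mu$ conditioned on $|S|=s$. This event has
probability at least $1/(n+1)$, because $s=\beta n$ is a mode of $|S|$. For each
$t$, we apply Lemma~\ref{lem:expect} to the at most $2^M$ functions
$S\mapsto G_t(v,S)\one[|S|=s]$. By~\eqref{eq:small}, the absolute value
of~\eqref{eq:remainder} is at most
\[
  2m(n+1)\plog(\alpha\Lambda)^a\le\plog N^{2-5}\le N^{-2}.\qedhere
\]
\end{proof}

It remains to bound the effect of the small sets $A$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first property, let $f$ be the indicator that $v_m$ is accepting. The
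term $A=\emptyset$ in Lemma~\ref{lem:cut} is the acceptance probability under
$P_0$. The other terms sum to $\E_0[f\Delta]$, where
\[
  \Delta=\sum_{1\le|A|<a}\pi_{|A|}\,\E_{V_1}h_A(V_1).
\]
The summands of $\Delta$ are orthogonal, since the rows are independent and
$\E_0h_i(S)=0$. Let $V_1'$ be an independent copy of $V_1$, and let
$w=|V_1\cap V_1'|$. We have $\E_0[h_i(S)h_i(S')]=q^{-|S\cap S'|}-1$ and
$\E\binom wj\le\binom sj\beta^j$. So for $|A|=k<a$,
\[
  \E_0\big(\E_{V_1}h_A(V_1)\big)^2=\E(q^{-w}-1)^k\le\E q^{-kw}-1
  \le(1+\beta q^{-k})^s-1=O(s^2/n).
\]
Since $\alpha^2m=\ell^2/m\le1$, we conclude that
\[
  \E_0\Delta^2\le O(s^2/n)\sum_{k=1}^{a-1}(\alpha^2m)^k
  =O\big(\ell^2s^2/(mn)\big).
\]
The first property follows from Cauchy--Schwarz and
$N^{-2}\le\ell s/\sqrt{mn}$.

For the second property, let $f(v,S)$ be the indicator that the output in state
$v$ has at least $K_2$ elements in $S$. If $S\sim\mu_{W',\theta'}$, then a fixed
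set of at most $s$ columns has this property with probability at most
$(s\theta')^{K_2}$. Using $|h_A|\le\sum_{A'\subseteq A}L_{A'}$,
the identity~\eqref{eq:tilt} and $\E_0\omega_{A'}=1$, we get for $|A|<a$ that
\[
  \E_0\E_{V_1}\big[|h_A(V_1)|\,f(v_m,V_1)\big]
  \le(n+1)2^a(s\beta q^{-a})^{K_2}.
\]
Here $s\beta\le N^{-\varepsilon}$, and $\sum_{|A|<a}\pi_{|A|}\le a\ell^a$. So for
$K_2=\lceil(a+4)/\varepsilon\rceil$, the sum in Lemma~\ref{lem:cut} is at most
$N^{-2}$. Hence $\E_{P_1}f\le2N^{-2}\le1/N$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:key}

A state can describe about $\beta M$ rows in enough detail to be strongly
correlated with their functions $h_i$. We will set aside such a set of
\emph{heavy} rows for each test function. The following lemma handles the
remaining rows.

\begin{lemma}\label{lem:light}
In the setting of Lemma~\ref{lem:key}, let $a\ge1$. Then w.o.p.\ there are sets
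$H(T)\subseteq[m]$ of size at most $R$ such that $|Z_T(F)|\le\plog\Lambda^a$ for
all $T\in\cT$ and all $F\supseteq H(T)$ with $|F|\le cR$.
\end{lemma}

Both proofs use the following consequence of Hoeffding's inequality: w.o.p.,
\begin{equation}\label{eq:typical}
  \Big|\sum_{j\in W}Y_j^A\Big|\le\sqrt n\log N
  \qquad\text{for all }A\subseteq[m]\text{ with }|A|\le a.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:key}, given Lemma~\ref{lem:light}]
We use induction on $a$, for all constants $c$ at once. For $a=0$ we have
$|Z_T|\le1$. For $a\ge1$, take the sets $H(T)$ from Lemma~\ref{lem:light} with
constant $c+1$. Given $T$ and $F$, put $F'=F\cup H(T)$. Split each
$I_r\setminus F$ into $I_r\setminus F'$ and
$H_r=(I_r\cap H(T))\setminus F$. Then
\[
  Z_T(F)=Z_T(F')+\sum_{\emptyset\ne J\subseteq[a]}\ \sum_{\bi\in\prod_{r\in J}H_r}
  \E_S\Big[T(S)\prod_{r\in J}h_{i_r}(S)
  \prod_{r\notin J}\ \sum_{i\in I_r\setminus F'}h_i(S)\Big].
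\]
Lemma~\ref{lem:light} bounds the first term.

In the other terms, write $\prod_{r\in J}h_{i_r}$ as a signed sum of the
functions $L_A$ with $A\subseteq\{i_r:r\in J\}$. By~\eqref{eq:tilt}, the term for
$A$ equals $\omega_A$ times an expression of the form $Z_T(F')$ for the
$a-|J|$ sets $I_r$ with $r\notin J$ and the distribution $\mu_{W',\theta'}$.
By~\eqref{eq:params} and~\eqref{eq:typical}, we have
$\omega_A\le\exp(\theta\sqrt n\log N)\le2$. The set $W'$ depends only on the rows
in $A$, which are independent of the rows in the sets $I_r$ with $r\notin J$.

We can therefore condition on the rows in $A$ and apply the induction hypothesis
with constant $(c+1)q^{-a}$. By a union bound, its conclusion holds w.o.p.\ for
all nonempty $J$ and all $A\subseteq\bigcup_{r\in J}I_r$ with $|A|\le a$. It
covers all $T$ and all excluded sets of size at most $(c+1)R$, so it does not
matter that $H(T)$ depends on $X$. Each $J$ thus contributes at most
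$R^{|J|}\plog\Lambda^{a-|J|}\le\plog\Lambda^a$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:light}}

We call the elements of $[a]$ \emph{positions}. The sets $H(T)$ will be built by
a constant number of applications of the next lemma.

\begin{lemma}\label{lem:cover}
Let $\emptyset\ne J\subseteq[a]$. For each $T\in\cT$ and
$\bi\in\prod_{r\in J}I_r$, let an event ``$\bi$ is bad for $T$'' be given.
Suppose that, conditioned on all rows outside $\bigcup_{r\in J}I_r$, this event
depends only on the rows of $\bi$ and has probability at most
$N^{O(1)}e^{-D}$. Then w.o.p., for each $T$ there is a set of $O(M/D)$ rows that
meets all tuples that are bad for $T$.
\end{lemma}
\begin{proof}
Disjoint tuples are bad independently under the conditioning. Put
$t=\lceil4M/D\rceil$. The probability that some $T$ has $t$ pairwise disjoint
bad tuples is at most
\[
  2^M\big(m^aN^{O(1)}e^{-D}\big)^t\le2^Me^{-Dt/2}\le e^{-M}.
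\]
If this does not happen, take the rows of a maximal family of disjoint bad
tuples.
\end{proof}

Since $M/D=N^{-\gamma}R$, a union of constantly many such sets has size at most
$R$. The rest of the proof has five steps.

\medskip\noindent\textbf{Step 1: Reduction to constantly many columns.}
Put $\sigma=\sqrt{\theta(1-\theta)}=O(\sqrt\beta)$ and
$\phi_j(S)=(\one[j\in S]-\theta)/\sigma$. The products $\prod_{j\in B}\phi_j$ for
$B\subseteq W$ are orthonormal under $\mu_{W,\theta}$. So the coefficients
$\hat T(B)=\E_S[T\prod_{j\in B}\phi_j]$ satisfy
\begin{equation}\label{eq:parseval}
  \sum_{B\subseteq W}\hat T(B)^2\le1.
\end{equation}
For $\bi\in\prod_{r=1}^aI_r$, define the polynomial
\[
  \Phi_\bi(z)=\sum_{A\subseteq\{i_1,\dots,i_a\}}(-1)^{a-|A|}\,
  \E_S\Big[T(S)\prod_{j\in S}(1+zY_j^A)\Big].
\]
Then $Z_T(F)$ is the sum of $\Phi_\bi(1)$ over all tuples $\bi$ that avoid $F$.
Substituting $\one[j\in S]=\theta+\sigma\phi_j(S)$ gives
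\begin{equation}\label{eq:expand}
  \E_S\Big[T(S)\prod_{j\in S}(1+zY_j^A)\Big]
  =\sum_{B\subseteq W}\hat T(B)\prod_{j\in B}z\sigma Y_j^A
  \prod_{j\in W\setminus B}(1+z\theta Y_j^A).
\end{equation}

We bound this for complex $z$ with $|z|=\rho$, where $\rho=N^\gamma$. For such
$z$ we have $|z\theta Y_j^A|\le1/2$, and the right side of~\eqref{eq:expand}
equals $g_A(z)\prod_{j\in W}(1+z\theta Y_j^A)$, where
\[
  g_A(z)=\sum_{B\subseteq W}\hat T(B)\prod_{j\in B}w_j,\qquad
  w_j=\frac{z\sigma Y_j^A}{1+z\theta Y_j^A}.
\]
Using $|1+x|\le\exp(\operatorname{Re}x+|x|^2/2)$, we see that
whenever~\eqref{eq:typical} holds,
\[
  \Big|\prod_{j\in W}(1+z\theta Y_j^A)\Big|
  \le\exp\big(\rho\theta\sqrt n\log N+O(\rho^2\theta^2n)\big)\le2.
\]

The variables $w_j$ are independent and identically distributed, and
$|w_j|=O(\rho\sqrt\beta)$. Since $\E_0Y_j^A=0$, their mean $\lambda$ satisfies
$|\lambda|=O(\rho^2\beta^{3/2})$. If $g^0$ and $g^1$ are functions of the
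variables other than $w_j$, then~\eqref{eq:smooth} gives
\begin{align*}
  \|g^0+w_jg^1\|_D^2
  &\le\big(\|g^0\|_D+|\lambda|\,\|g^1\|_D\big)^2+O(D\rho^2\beta)\|g^1\|_D^2\\
  &\le(1+2|\lambda|^2)\|g^0\|_D^2
  +\big(\tfrac12+|\lambda|^2+O(N^{-\gamma})\big)\|g^1\|_D^2\\
  &\le(1+2|\lambda|^2)\big(\|g^0\|_D^2+\|g^1\|_D^2\big).
\end{align*}
We apply this to one variable after another. With~\eqref{eq:parseval} and
$n\rho^4\beta^3=o(1)$, we obtain $\|g_A(z)\|_D^2\le(1+2|\lambda|^2)^n\le4$.

Call $\bi$ bad for $T$ if the average of
$\sum_{A\subseteq\{i_1,\dots,i_a\}}|g_A(z)|$ over the circle $|z|=\rho$ exceeds
$e\,2^{a+1}$. This event depends only on the rows of $\bi$. By the triangle
inequality and~\eqref{eq:markov}, it has probability at most $e^{-D}$. We put the
rows supplied by Lemma~\ref{lem:cover} into $H(T)$.

If $\bi$ avoids $H(T)$, then Cauchy's formula shows that the coefficient of
$z^b$ in $\Phi_\bi$ is $O(\rho^{-b})$, uniformly in $b$. Let
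$b_0=\lceil a/\gamma\rceil$. The coefficients with $b>b_0$ contribute
$O(m^a\rho^{-b_0})=O(1)$ to $Z_T(F)$. It remains to consider the constantly many
values $b\le b_0$.

\medskip\noindent\textbf{Step 2: Shapes, colorings and roles.}
In~\eqref{eq:expand}, expand each $Y_j^A$ into monomials. The alternating sum
over $A$ keeps exactly the terms that involve all $a$ rows. Thus the coefficient
of $z^b$ in $\Phi_\bi$ is
\begin{equation}\label{eq:shapes}
  \sum_{b_1+b_2=b}\frac{\sigma^{b_1}\theta^{b_2}}{b_1!\,b_2!}
  \sum_{A_1,\dots,A_b}\ \sum_{\substack{j_1,\dots,j_b\in W\\ \text{distinct}}}
  \hat T(\{j_1,\dots,j_{b_1}\})\prod_{u=1}^b\prod_{r\in A_u}y_{i_rj_u},
\end{equation}
where $A_1,\dots,A_b$ range over nonempty subsets of $[a]$ with union $[a]$. We
call $(b_1,b_2,A_1,\dots,A_b)$ a \emph{shape}. There are $O(1)$ shapes, so we fix
one. The indices $u\in[b]$ are its \emph{slots}. Those with $u\le b_1$ are
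\emph{Fourier slots}, and the others are \emph{mean slots}.

Let $b'$ be the least power of two with $b'\ge b$. Fix a family of $N^{O(1)}$
\emph{colorings} $\chi\colon W\to[b']$ whose values are $b$-wise independent and
uniform when $\chi$ is drawn uniformly from the family. Polynomials of degree
less than $b$ over a field of characteristic two give such a family. Write
$W_u=\chi^{-1}(u)$. The sum over distinct columns in~\eqref{eq:shapes} equals
$(b')^b$ times the average, over $\chi$, of the same sum over
$\bj\in\prod_uW_u$.

We say that the Fourier slot $u$ is \emph{owned} by the position
$r(u)=\min A_u$. A position is \emph{wide}, \emph{narrow} or \emph{idle} if it
owns at least two slots, exactly one slot or no slot, respectively. For each
idle position, and for each narrow position if $M>n$, we write
\[
  \sum_{i_r\in I_r\setminus F}=\sum_{i_r\in I_r}-\sum_{i_r\in I_r\cap F}.
\]
After multiplying out, we have $O(1)$ terms. In each of them, every position $r$
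has a range $\Omega_r$ and a \emph{role}, as listed in Table~\ref{tab:roles}. We
fix one of these terms. It now suffices to prove $|\Gamma|\le\plog\Lambda^a$ for
all colorings, all $T$ and all admissible $F$, where
\[
  \Gamma=\sigma^{b_1}\theta^{b_2}\sum_{\bi\in\prod_r\Omega_r}\
  \sum_{\bj\in\prod_uW_u}\hat T(\{j_1,\dots,j_{b_1}\})
  \prod_{u=1}^b\prod_{r\in A_u}y_{i_rj_u}.
\]

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Position & Range $\Omega_r$ & Role & Final factor, up to a constant\\
\midrule
wide & $I_r\setminus F$ & degree $2$ & $\beta(m+M)$\\
narrow, $M\le n$ & $I_r\setminus F$ & degree $1$ & $\sqrt{\beta Mm}$\\
narrow, $M>n$ & $I_r\cap F$ & degree $1$ & $\sqrt{\beta MR}$\\
narrow, $M>n$ & $I_r$ & summed & $\sqrt{\beta nm}$\\
idle & $I_r\cap F$ & degree $0$ & $R$\\
idle & $I_r$ & summed & $\sqrt m$\\
\bottomrule
\end{tabular}
\caption{The roles of the positions. The last column is derived in Step~5.}
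\label{tab:roles}
\end{table}

We divide the Fourier slots into three classes. Each position of degree $d$
declares the first $d$ slots that it owns to be \emph{main} slots. The other
slots owned by wide positions are \emph{extra} slots. The slots owned by summed
positions are \emph{loose} slots. Let $b_{\rm ex}$ and $b_{\rm lo}$ be the
numbers of extra and loose slots.

For $r\in A_u$, the \emph{block} $(r,u)$ consists of the variables $y_{ij}$ with
$i\in I_r$ and $j\in W_u$. For a fixed coloring, the blocks are disjoint and
hence independent. The block $(r(u),u)$ is called \emph{main} or \emph{extra} if
$u$ is a main or extra slot. All other blocks are \emph{passive}. In particular,
each summed position and each mean slot has at least one block, and all of its
blocks are passive. We deal with the passive, extra and main blocks in this
order.

\medskip\noindent\textbf{Step 3: Passive blocks.}
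From now on, $\bi$ specifies a row $i_r\in I_r$ only for the positions that are
not summed, and $\bj$ specifies a column $j_u\in W_u$ only for the Fourier slots.
Define
\[
  \psi(\bi,\bj)=\sum_{\substack{i_r\in I_r\\ r\text{ summed}}}\
  \sum_{\substack{j_u\in W_u\\ u>b_1}}\ \prod_{(r,u)\text{ passive}}y_{i_rj_u}.
\]
Let $a_0$ be the number of summed positions. Then $\psi(\bi,\bj)$ is a
multilinear form in the passive blocks. It consists of at most
$m^{a_0}n^{b_2}$ distinct monomials with coefficient one. We apply
Lemma~\ref{lem:chaos} and~\eqref{eq:markov} with $\nu=\log^2N$. Since $\psi$
depends on neither $T$ nor $F$, a union bound over $N^{O(1)}$ choices shows that
w.o.p.,
\[
  |\psi(\bi,\bj)|\le\psi^*=\plog\,m^{a_0/2}n^{b_2/2}
\]
for all $\bi$, all $\bj$ and all colorings.

Let $Q^0_\bi$ be the tensor, indexed by the columns in the main and extra slots,
with entries
\[
  \sum_{\substack{j_u\in W_u\\ u\text{ loose}}}
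  \hat T(\{j_1,\dots,j_{b_1}\})\,\psi(\bi,\bj).
\]
The sets $W_u$ are disjoint, so different $\bj$ give different sets
$\{j_1,\dots,j_{b_1}\}$. Hence Cauchy--Schwarz and~\eqref{eq:parseval} show that,
on the event above, $|Q^0_\bi|\le\psi^*n^{b_{\rm lo}/2}$ for every $T$.

\medskip\noindent\textbf{Step 4: Extra blocks.}
Let $Q_\bi$ be the tensor obtained from $Q^0_\bi$ by inserting the noise vector
$(y_{i_{r(u)}j})_{j\in W_u}$ into each extra slot $u$. It is indexed by the
columns in the main slots, and it does not depend on $F$. The extra blocks are
independent of $Q^0_\bi$. So for fixed $T$, $\bi$ and coloring, and conditioned
on all entries outside the extra blocks, Lemma~\ref{lem:chaos}
and~\eqref{eq:markov} show that
\begin{equation}\label{eq:extra}
  |Q_\bi|\le e\,(\sqrt D/q)^{b_{\rm ex}}\,|Q^0_\bi|
\end{equation}
fails with probability at most $e^{-D}$.

Let $J$ be the set of wide positions. If $J=\emptyset$, then
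$Q_\bi=Q_\bi^0$ and~\eqref{eq:extra} always holds. Otherwise, call a tuple in
$\prod_{r\in J}I_r$ bad for $T$ if~\eqref{eq:extra} fails for some coloring and
some $\bi$ that extends the tuple. Condition on the rows outside
$\bigcup_{r\in J}I_r$. These rows contain no extra block, and they include all
rows over which $\psi$ sums. So the event depends only on the rows of the tuple
and has probability at most $N^{O(1)}e^{-D}$.

We add the rows supplied by Lemma~\ref{lem:cover} to $H(T)$. Doing this for all
shapes and all choices of roles completes the definition of $H(T)$, and
$|H(T)|\le R$. If $F\supseteq H(T)$, then the ranges of the wide positions avoid
$H(T)$. Thus w.o.p., for all such $T$ and $F$, every $\bi$ that occurs in
$\Gamma$ satisfies
\[
  |Q_\bi|\le Q^*=e\,(\sqrt D/q)^{b_{\rm ex}}\,\psi^*\,n^{b_{\rm lo}/2}.
\]

\medskip\noindent\textbf{Step 5: Main blocks.}
For a position $r$ that is not summed and a row $i\in I_r$, let $\zeta_{r,i}$ be
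the list of the vectors $(y_{ij})_{j\in W_u}$ for the main slots $u$ owned by $r$.
Put $\tilde Q_\bi=Q_\bi\one[|Q_\bi|\le Q^*]$ and
\[
  \tilde\Gamma=\sum_{\bi}\tilde Q_\bi\big((\zeta_{r,i_r})_r\big),
\]
where $i_r$ ranges over $\Omega_r$. By Step~4, we have w.o.p.\ that
$\Gamma=\sigma^{b_1}\theta^{b_2}\tilde\Gamma$ whenever $F\supseteq H(T)$.

Now fix a coloring, a function $T$ and an arbitrary set $F$ of size at most $cR$.
The tensors $\tilde Q_\bi$ are independent of the main blocks, and their norms
are at most $Q^*$. We condition on them and apply Lemma~\ref{lem:sums}
and~\eqref{eq:markov} with $\nu=4M$. With probability at least $1-e^{-4M}$,
\begin{equation}\label{eq:final}
  |\tilde\Gamma|\le O(Q^*)\prod_{r\text{ of degree }0}|\Omega_r|
  \prod_{r\text{ of degree }1}\sqrt{M|\Omega_r|}
  \prod_{r\text{ of degree }2}(m+M).
\end{equation}
There are at most $(m+1)^{cR}\le e^M$ sets $F$, because
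$R/M=N^{4\gamma}\beta\le N^{-\varepsilon/2}$. So w.o.p.,~\eqref{eq:final} holds
for all $T$, all $F$ and all colorings.

It remains to multiply~\eqref{eq:final} by $\sigma^{b_1}\theta^{b_2}$ and to
collect the factors. Each mean slot contributes $\theta\sqrt n\le1$, and each
extra slot contributes $\sigma\sqrt D/q\le1$. We assign the other factors to the
positions. A position of degree $d$ receives $\sigma^d$ for its main slots,
together with its factor in~\eqref{eq:final}. A summed position receives
$\sqrt m$ from $\psi^*$, and also $\sigma\sqrt n$ if it owns a loose slot. This
gives the last column of Table~\ref{tab:roles}, and only a factor $\plog$ is left
over. Since $\beta M\le R$ and $\sqrt m\le\Lambda$, every entry of that column is
$O(\Lambda)$. Hence $|\Gamma|\le\plog\Lambda^a$, which proves
Lemma~\ref{lem:light}.\qed

\subsection{Proof of Corollary~\ref{cor:worst}}

Take $m=n$, $p=1$, $q=1/2$ and $\ell=s=\lceil3\kappa\log_2n\rceil$. Under $P_0$, a
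union bound shows that with probability $1-o(1)$, every square all-ones
submatrix has side length less than $3\log_2n$. Under $P_1$, every
$\kappa$-approximation is at least $3\log_2n$. So the algorithm distinguishes the
two distributions with advantage $1/3-o(1)$. For large $n$ we have
$s^3\le n^{1-\varepsilon}$, so the first case of Theorem~\ref{thm:main} applies.
Using it with $\delta/2$, we see that the space exceeds
$n^{2-\delta/2}/s^2\ge n^{2-\delta}/\kappa^2$.\qed

\section{Related Work}\label{sec:related}

The closest result is due to Garg, Hastings, Pabbaraju and Sharan~\cite{GHPS}.
For a planted $s\times s$ biclique, with left vertices arriving in random order,
they prove the lower bound $\tilde\Omega(mnq/(rs^4))$ for $r$ passes. Their
information-theoretic method also covers small $q$ and other planted structures.
Against a monotone adversary, they obtain $\tilde\Omega(n^2/(rs^3))$. Our bounds
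are polynomially stronger for polynomial $s$ in the purely random model, but they
need one pass and constant $q$. Rashtchian, Woodruff, Ye and Zhu~\cite{RWYZ}
earlier proved a bound of order $n^2/(rs^4)$ for planted cliques whose edges
arrive in adversarial order. Feldman et al.~\cite{FGRVX} proved statistical query
lower bounds for planted bicliques.

For worst-case clique approximation, the tradeoff $\tilde\Theta(n^2/\kappa^2)$ is
known for edge streams~\cite{HSSW,BLSVY}. Lower bounds for vertex arrivals have
been weaker, both for cliques and independent sets~\cite{CDK} and for
bicliques~\cite{GHPS}. Corollary~\ref{cor:worst} concerns bicliques only. On the
algorithmic side, besides~\cite{NM}, Yun, Lelarge and Prouti\`ere~\cite{YLP} give
small-space algorithms for block models with large clusters.

Several of our tools come from other areas. The cut in Lemma~\ref{lem:cut} adapts
the decomposition that Forbes and Kelley~\cite{FK} used to fool read-once
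branching programs; we apply it to a likelihood ratio. The bound on $\Delta$ is a
standard low-degree calculation~\cite{KWB}. Setting aside heavy coordinates is a
familiar step in lifting theorems~\cite{GLMWZ}. Our expansion into shapes with
random colorings follows the analysis of graph matrices~\cite{AMP}, and
Lemma~\ref{lem:sums} is an elementary relative of moment inequalities for
$U$-statistics~\cite{GLZ}. Memory lower bounds that persist over long streams
were pioneered by Raz~\cite{Raz} and generalized in~\cite{GRT}, by a different
method. To our knowledge, Lemma~\ref{lem:key} and its combination with the cut
are new.

\section{Conclusion}\label{sec:conclusion}

For constant edge probabilities and polynomially small $\ell^2s/m$, $s^2/n$ and
$\ell s/n$, no one-pass algorithm finds a planted bicluster in polynomially less
space than a sampled subgraph. Three questions remain open.

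The first is whether $n^{2-o(1)}/s^2$ bits are needed for square bicliques with
$n^{1/3}<s<n^{1/2}$. Our bound on the remainder~\eqref{eq:remainder} lets the test
functions depend arbitrarily on $V_1$. In this range, stored column sums give
such a test strong evidence, so a further idea is needed. The second is whether
the bounds survive several passes. The third is the space complexity for
polynomially small $q$, between the weak noise of~\cite{NM} and the constant
noise treated here.

\end{document}
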